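# ON THE LIMITS OF THE POINTWISE APPROACH TO EPI-CONVERGENCE OF RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Lower Bounds and Extremal Examples**

The pointwise approach of Vogel and Lachout bounds the probability that a random infimum is too large by the corresponding probability at one deterministic point. We determine how much can be lost in this step for averages of i.i.d. integrable convex functions on $\mathbb R^p$. Epi-convergence at a point with a monotone rate $\zeta_n$ implies the pointwise condition with rate $\zeta_n^{1/(p+1)}$, and the exponent is best possible. For optimal values over a compact convex set and integrands bounded from below, the constant $c$ in the best pointwise rate $\exp(-cn^\beta)$, $0<\beta\le1$, can be improved at most by the factor $\inf_{j\in\mathbb N}(j+p)/j^\beta$, up to an arbitrarily small change of the tolerance. This factor is attained. Without convexity the loss can be arbitrarily large.

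*Keywords:* epi-convergence, stochastic programming, convergence rate, heavy tails, Helly's theorem

*AMS Subject Classification:* 90C15, 60F10, 52A35

## 1. INTRODUCTION

Stability statements with a convergence rate require two estimates: the infimum of the approximating function must seldom be too small, and it must seldom be too large. The pointwise approach of Vogel and Lachout [16] reduces both to statements on real random variables. The first is treated, with a rate, in [16, Theorem 3.2 (iii)]. The second is treated in [16, Proposition 3.1], where the infimum is bounded by the value at a deterministic point $x_n$. That proposition is stated without a rate, but the underlying inequality transfers any rate.

This second step ignores that a minimizer can react to the sample and avoid the cost of exceptional observations. One may therefore hope that another method gives better rates than every choice of $x_n$. We determine the largest possible improvement for the empirical measure of an i.i.d. sample and an integrand which is convex in $x\in\mathbb R^p$.

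For polynomial rates of epi-convergence, the exponent can be multiplied by $p+1$ and by no larger number. For optimal values over compact convex sets, integrands bounded from below and rates $\exp(-cn^\beta)$, the corresponding factor for $c$ is

$$\kappa_p(\beta):=\inf_{j\in\mathbb N}\frac{j+p}{j^\beta},\qquad 0<\beta\le1,$$

where an arbitrarily small change of the tolerance is allowed. One has $\kappa_p(\beta)=p+1$ for $\beta\le\log_2\frac{p+2}{p+1}$, $\kappa_p(1/2)=2\sqrt p$ and $\kappa_p(1)=1$. In the extremal problems, minimization over $p$ variables has the effect of deleting the $p$ largest observations.

Upper estimates for deviation probabilities are given in [8, 15] and, for heavy tails, in [6, 9, 13]. In [13], too, the upper deviation of the optimal value is controlled through a fixed solution. The lower bounds in [1, 11, 17] exhibit particular problems on which the empirical approximation performs badly. Our bounds hold for every problem in the stated class and refer to its own best pointwise rate. We know of no earlier bounds of this kind for heavy tails. The case $\beta=1$ is what Cramér's theorem and the minimax theorem lead one to expect, and we claim no novelty for it.

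Section 2 provides a Helly-type inequality for sums of random convex functions. Section 3 derives the lower bounds. Section 4 shows that they are attained and that convexity cannot be dropped. Section 5 gives a counterpart for probabilistic constraints.

We now fix the setting. Let $Z,Z_1,Z_2,\dots$ be i.i.d. with values in $\mathbb R^m$. Let $\varphi:\mathbb R^p\times\mathbb R^m\to\mathbb R$ be continuous in $x$ and measurable in $z$, with $E|\varphi(x,Z)|<\infty$ for all $x\in\mathbb R^p$. Put

$$f_0(x):=E\varphi(x,Z),\qquad f_n(x):=\frac1n\sum_{i=1}^n\varphi(x,Z_i).$$

Throughout, $X\subset\mathbb R^p$ is nonempty, compact and convex, and $v_n:=\min_Xf_n$ for $n\ge0$. We compare

$$A_n(\varepsilon):=P\{v_n>v_0+\varepsilon\}\qquad\text{and}\qquad B_n(\varepsilon):=\inf_{x\in X}P\{f_n(x)>v_0+\varepsilon\}.$$

The pointwise estimate, with the best choice of the point for each $n$, reads $A_n(\varepsilon)\le B_n(\varepsilon)$. Two assumptions will be used:

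(C1) $\varphi(\cdot,z)$ is convex on $\mathbb R^p$ for all $z$.

(C2) $\varphi$ is bounded from below on $X\times\mathbb R^m$.

Under (C1) the envelope $F(z):=\max_X|\varphi(\cdot,z)|$ satisfies $EF(Z)<\infty$. Indeed, on a cube with centre $0$ containing $X$, the function $\varphi(\cdot,z)$ is bounded above by its values at the vertices, and $\varphi(x,z)\ge2\varphi(0,z)-\varphi(-x,z)$. Moreover, $f_n\to f_0$ uniformly on $X$ a.s., by the strong law of large numbers and [14, Theorem 10.8].

We write $\chi$ for indicators. The inequalities of Hoeffding, Bernstein and Bennett can be found in [2, Chapter 2].

## 2. RANDOM CONVEX FUNCTIONS

In this section all convex functions are finite on $\mathbb R^p$. By $\sigma_j(y_1,\dots,y_N)$ we denote the sum of the $j$ largest of the numbers $y_i$. We begin with a deterministic statement. Its proof counts the fractional coordinates of a vertex, as is familiar from the Shapley–Folkman lemma.

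**Lemma 2.1.** Let $g_1,\dots,g_N$ be convex, and suppose that at each point of $X$ at least $j\ge1$ of them are positive. Then there are weights $\lambda_i\in[0,1]$ with $\sum_i\lambda_i=j$, at most $j+p$ of them nonzero, such that $\sum_i\lambda_ig_i>0$ on $X$.

*Proof.* Let $\Lambda:=\{\lambda\in[0,1]^N:\sum_i\lambda_i=j\}$. The function $\max_{\lambda\in\Lambda}\sum_i\lambda_ig_i$ is continuous and positive on $X$. By the minimax theorem there is $\lambda^*\in\Lambda$ such that $\sum_i\lambda_i^*g_i$ has a positive minimum on $X$, attained at $x^*$, say. The optimality condition yields subgradients $s_i\in\partial g_i(x^*)$ such that $s^*:=\sum_i\lambda_i^*s_i$ satisfies $\langle s^*,x-x^*\rangle\ge0$ on $X$.

Let $\lambda$ be a vertex of the polytope $\{\lambda\in\Lambda:\sum_i\lambda_is_i=s^*\}$ which maximizes $\sum_i\lambda_ig_i(x^*)$. For $x\in X$,

$$\sum_i\lambda_ig_i(x)\ge\sum_i\lambda_ig_i(x^*)+\langle s^*,x-x^*\rangle\ge\sum_i\lambda_i^*g_i(x^*)>0 .$$

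The polytope is cut out of the cube by $p+1$ equations, so at most $p+1$ coordinates of $\lambda$ lie in $(0,1)$. If there is no such coordinate, exactly $j$ coordinates are nonzero. Otherwise at most $j-1$ coordinates equal $1$, and at most $j+p$ are nonzero. □

For $j=1$ the next lemma is a form of the fractional Helly theorem [7, 10]. The first part of its proof is the leave-one-out argument of [3, 5]. We shall need all $j$, with the exponent $j+p$. Put $c_p:=1/(4e(p+1))$.

**Lemma 2.2.** Let $\xi_1,\xi_2,\dots$ be independent copies of a random convex function $\xi$, and let $q:=\inf_{x\in X}P\{\xi(x)>0\}$. Then, for every $j\in\mathbb N$,

$$P\{\sigma_j(\xi_1(x),\dots,\xi_{j+p}(x))>0\quad\forall x\in X\}\ \ge\ (c_pq)^{j+p}.\tag{2.1}$$

*Proof.* Assume $q>0$. Put $N:=\lfloor2(p+1)/q\rfloor$ and $C_i:=\{x\in X:\xi_i(x)\le0\}$. Let $D$ be the intersection of $C_1,\dots,C_{N+1}$, and let $D_i$ be the same intersection with $C_i$ omitted. Denote by $y$ and $y_i$ their points of least Euclidean norm, whenever the sets are nonempty. Call $i$ *critical* if $D_i\ne\emptyset$ and $y_i\notin C_i$.

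At most $p+1$ indices are critical. To see this, let $O:=\mathbb R^p$ if $D=\emptyset$, and $O:=\{x:\|x\|<\|y\|\}$ otherwise. Since $O\cap D=\emptyset$, Helly's theorem gives a set $S$ of $p+1$ indices with $O\cap\bigcap_{l\in S}C_l=\emptyset$. For $i\notin S$ we get $O\cap D_i=\emptyset$, hence either $D_i=\emptyset$ or $y_i=y\in C_i$.

By independence and symmetry,

$$q\,P\{D_{N+1}\ne\emptyset\}\le P\{N+1\text{ is critical}\}\le\frac{p+1}{N+1}\le\frac q2 .$$

Thus $C_1\cap\dots\cap C_N=\emptyset$ with probability at least $1/2$.

Now take $j$ disjoint groups of $N$ functions each. With probability at least $2^{-j}$, at every point of $X$ each group contains a positive function. By Lemma 2.1, some $j+p$ of the $jN$ functions then have the property in (2.1). If $\pi$ denotes the left-hand side of (2.1), we obtain

$$2^{-j}\le\binom{jN}{j+p}\pi\le(eN)^{j+p}\pi\le\Big(\frac{2e(p+1)}q\Big)^{j+p}\pi ,$$

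and the assertion follows. □

## 3. EXPECTATIONS WITH RESPECT TO THE EMPIRICAL MEASURE

We apply Lemma 2.2 to the averages $f_n^{(1)},f_n^{(2)},\dots$ computed from consecutive blocks of $n$ observations. They are independent copies of $f_n$. Let $\overline U_\delta\{x_0\}$ denote the closed ball of radius $\delta$ around $x_0$.

**Definition 3.1.** Let $x_0\in\mathbb R^p$ and let $(\zeta_n)$ be a positive sequence tending to zero. We consider the following conditions *at $x_0$ with rate $\zeta_n$*.

(L) $\forall\varepsilon>0\ \exists\delta>0:\quad P\{\min_{\overline U_\delta\{x_0\}}f_n<f_0(x_0)-\varepsilon\}=o(\zeta_n)$.

(U) $\forall\varepsilon>0\ \forall\delta>0:\quad P\{\min_{\overline U_\delta\{x_0\}}f_n>f_0(x_0)+\varepsilon\}=o(\zeta_n)$.

(P) There is a deterministic sequence $x_n\to x_0$ such that $P\{f_n(x_n)>f_0(x_0)+\varepsilon\}=o(\zeta_n)$ for all $\varepsilon>0$.

Conditions (L) and (U) together are called *epi-convergence at $x_0$ with rate $\zeta_n$*.

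Condition (L) is the conclusion of [16, Theorem 3.2 (iii)], and the implication (P) ⇒ (U) is [16, Proposition 3.1 (ii)] with a rate. Our first theorem is a converse.

**Theorem 3.1.** Let (C1) be satisfied and let $(\zeta_n)$ be nonincreasing. If (L) and (U) hold at $x_0$ with rate $\zeta_n$, then (P) holds at $x_0$ with rate $\zeta_n^{1/(p+1)}$.

*Proof.* Fix $\varepsilon>0$ and put $t:=f_0(x_0)$, $\theta:=\varepsilon/(2p+1)$. By (L) there is $\delta\in(0,\varepsilon]$ such that, with $X:=\overline U_\delta\{x_0\}$, the event $G_n:=\{\min_Xf_n\ge t-\theta\}$ satisfies $P(G_n^c)=o(\zeta_n)$. For large $n$ let

$$q_n:=\inf_{x\in X}P\{f_n(x)>t+\varepsilon\mid G_n\}.$$

Condition each of $p+1$ blocks on its copy of $G_n$. The blocks remain independent, and Lemma 2.2 with $j=1$ applies to $f_n^{(b)}-t-\varepsilon$. Hence, with unconditional probability at least $(P(G_n)c_pq_n)^{p+1}$, all $p+1$ block averages are at least $t-\theta$ on $X$, and at each point of $X$ one of them exceeds $t+\varepsilon$. On this event,

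$$f_{(p+1)n}>t+\frac{\varepsilon-p\theta}{p+1}=t+\theta\quad\text{on }X.$$

Using (U) and $\zeta_{(p+1)n}\le\zeta_n$, we conclude that

$$\begin{aligned}\inf_{x\in X}P\{f_n(x)>t+\varepsilon\}&\le P(G_n^c)+P(G_n)q_n\\&\le P(G_n^c)+c_p^{-1}P\{\min_Xf_{(p+1)n}>t+\theta\}^{1/(p+1)}=o\big(\zeta_n^{1/(p+1)}\big).\end{aligned}$$

Taking $\varepsilon=1/k$, we find $n_1<n_2<\dots$ and, for $n\ge n_k$, points $x_{n,k}\in\overline U_{1/k}\{x_0\}$ with $P\{f_n(x_{n,k})>t+1/k\}\le\zeta_n^{1/(p+1)}/k$. The sequence $x_n:=x_{n,k}$, $n_k\le n<n_{k+1}$, satisfies (P). □

**Remark 3.1.** If $\varphi\ge0$, the probability in (L) decays exponentially for suitable $\delta$, with or without convexity. This follows by the argument of [16, Theorem 3.2]. By monotone convergence, $\min\{M,\min_{\overline U_\delta\{x_0\}}\varphi(\cdot,Z)\}$ has expectation greater than $f_0(x_0)-\varepsilon/2$ for small $\delta$ and large $M$, and Hoeffding's inequality applies.

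The preceding proof changes the sample size and the tolerance by constant factors. This is harmless for polynomial rates, but it destroys the constant in a rate $\exp(-cn^\beta)$. To recover that constant, we shall move the exceptional observations of $j+p$ blocks into a sample of only $j$ blocks.

**Theorem 3.2.** Let (C1) and (C2) be satisfied, and let $0<\varepsilon<\varepsilon'$. Then

(i) $\quad B_n(\varepsilon')^{\,p+1+o(1)}\le A_n(\varepsilon)\le B_n(\varepsilon)\quad$ as $n\to\infty$,

(ii) for every $\beta\in(0,1]$,

$$\liminf_{n\to\infty}\frac{-\log A_n(\varepsilon)}{n^\beta}\ \le\ \kappa_p(\beta)\,\liminf_{n\to\infty}\frac{-\log B_n(\varepsilon')}{n^\beta}.$$

*Proof.* Adding a constant, we may assume $\varphi\ge0$ on $X\times\mathbb R^m$. By Fatou's lemma, $x\mapsto P\{\varphi(x,Z)>v_0+\varepsilon'\}$ is lower semicontinuous, so the infimum $B_1(\varepsilon')$ is attained. If it is zero, then $B_n(\varepsilon')=0$ for all $n$ and there is nothing to prove. Otherwise $B_n(\varepsilon')\ge B_1(\varepsilon')^n>0$. Put

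$$a_n:=-\log B_n(\varepsilon').$$

Then $a_n/n$ is bounded, and $a_n\to\infty$ by the law of large numbers at a minimizer of $f_0$.

a) We first show that

$$\limsup_{N\to\infty}\frac{-\log A_N(\varepsilon)}N\le\liminf_{n\to\infty}\frac{a_n}n.\tag{3.1}$$

Fix $n$, let $N$ be large, and apply Lemma 2.2 with $j:=\lfloor N/n\rfloor-p$ to $f_n^{(b)}-v_0-\varepsilon'$. Since $\varphi\ge0$, on the event in (2.1) we have $f_N>\frac{jn}N(v_0+\varepsilon')\ge v_0+\varepsilon$ on $X$. Hence $-\log A_N(\varepsilon)\le\frac Nn(a_n-\log c_p)$, which gives (3.1).

b) Next we show that, for fixed $j\in\mathbb N$ and along any subsequence with $a_n/n\to0$,

$$-\log A_{jn}(\varepsilon)\le(j+p+o(1))\,a_n.\tag{3.2}$$

Below, $n$ is a large member of the subsequence. Put

$$\delta:=\frac{\varepsilon'-\varepsilon}2,\qquad\nu:=EF(Z),\qquad M_n:=\frac{\delta^2}{4(\nu+\delta)}\cdot\frac n{a_n}.$$

Call an observation $z$ *large* if $F(z)>M_n$, and *small* otherwise. Let $\pi_n:=P\{F(Z)>M_n\}$. Since $M_n\to\infty$ and $F(Z)$ is integrable, $M_n\pi_n\to0$, that is,

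$$n\pi_n=o(a_n).\tag{3.3}$$

Write $f_n=s_n+l_n$, where $s_n$ and $l_n$ are the contributions of the small and the large observations. Both are convex, because the classification does not depend on $x$. For $x\in X$, the summands of $ns_n(x)$ lie in $[0,M_n]$, have mean at most $f_0(x)$, and have second moment at most $M_n\nu$. Bernstein's inequality gives

$$P\{s_n(x)>f_0(x)+\delta\}\le\exp\Big(-\frac{n\delta^2}{2M_n(\nu+\delta)}\Big)=e^{-2a_n}.$$

Therefore $\xi:=f_0+l_n-v_0-\varepsilon-\delta$ satisfies $P\{\xi(x)>0\}\ge e^{-a_n}-e^{-2a_n}\ge e^{-a_n}/2$ for all $x\in X$.

Apply Lemma 2.2 to the copies of $\xi$ computed from $j+p$ blocks. As $l_n\ge0$ on $X$, the sum of any $j$ of these copies is at most $j(f_0-v_0-\varepsilon-\delta)+\sum_{b=1}^{j+p}l_n^{(b)}$ there. Hence, in a sample of size $(j+p)n$, the inequality

$$f_0+\frac1{jn}\sum_{Z_i\text{ large}}\varphi(\cdot,Z_i)>v_0+\varepsilon+\delta\quad\text{on }X\tag{3.4}$$

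holds with probability at least $(c_p/2)^{j+p}e^{-(j+p)a_n}$. In particular $\pi_n>0$.

Let $Q_k$ be the probability of (3.4) when the sum extends over $k$ independent observations conditioned to be large. With $\mathrm b(N,k):=\binom Nk\pi_n^k(1-\pi_n)^{N-k}$, we have shown that

$$\sum_k\mathrm b((j+p)n,k)\,Q_k\ge(c_p/2)^{j+p}e^{-(j+p)a_n}.\tag{3.5}$$

Fix $\tau>0$ and put $k_n:=\lceil\tau a_n\rceil=o(n)$. The terms with $k>k_n$ contribute at most $(e(j+p)n\pi_n/k_n)^{k_n}$ to (3.5). The base tends to zero by (3.3), so this contribution is $o(e^{-(j+p)a_n})$. For $k\le k_n\le n/2$,

$$\frac{\mathrm b(jn,k)}{\mathrm b((j+p)n,k)}\ge\Big(\frac{jn-k}{(j+p)n}\Big)^k\ge(2p+2)^{-k_n}.\tag{3.6}$$

Now consider a sample of size $jn$, and condition on the positions of its large observations, supposing that there are $k\le k_n$ of them. The large and the small observations are then independent. We claim that the contribution of the small ones to $f_{jn}$ is at least $f_0-\delta$ on $X$ with probability at least $1/2$.

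Indeed, $jn-k_n$ of the small observations can be generated from unconditioned independent copies $Z_i'$ of $Z$, by replacing each large $Z_i'$ with an independent draw conditioned to be small. Since $\varphi\ge0$, the contribution in question is then bounded below on $X$ by

$$\frac1{jn}\sum_{i=1}^{jn-k_n}\Big(\varphi(\cdot,Z_i')-F(Z_i')\chi_{\{F(Z_i')>M_n\}}\Big).$$

This function does not depend on $k$ and tends to $f_0$ uniformly on $X$ in probability. The claim follows.

If the small observations contribute at least $f_0-\delta$ and the large ones satisfy (3.4), then $v_{jn}>v_0+\varepsilon$. By (3.5) and (3.6),

$$A_{jn}(\varepsilon)\ge\frac12\sum_{k\le k_n}\mathrm b(jn,k)\,Q_k\ge\frac14\,(2p+2)^{-k_n}(c_p/2)^{j+p}e^{-(j+p)a_n}.$$

As $\tau$ is arbitrary, (3.2) is proved.

c) Every subsequence contains a further one along which $a_n/n$ converges. If the limit is zero, (3.2) with $j=1$ gives $-\log A_n(\varepsilon)\le(p+1+o(1))a_n$. If it is positive, (3.1) gives $-\log A_n(\varepsilon)\le(1+o(1))a_n$. This proves (i).

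For $\beta=1$, assertion (ii) follows from (3.1). For $\beta<1$ we may assume that $\liminf a_n/n^\beta$ is finite. Along a subsequence attaining it we have $a_n/n\to0$. Divide (3.2) by $(jn)^\beta$, pass to the limit, and take the infimum over $j$. □

## 4. PROBLEMS WHICH ATTAIN THE BOUNDS

One family of piecewise linear integrands, with a single integer-valued random variable, suffices. Let $Z$ take values in $\mathbb N$. Let $(t_k)$ and $(L_k)$ be positive sequences increasing to infinity, with $C:=E(t_ZL_Z)<\infty$. Let $u_1,\dots,u_p$ be the unit vectors of $\mathbb R^p$, put $u_{p+1}:=-(u_1+\dots+u_p)$, and continue this sequence with period $p+1$. Define

$$\varphi(x,k):=t_k\big(1+L_k\langle u_k,x\rangle\big)^++C\|x\|_1,\qquad k\in\mathbb N,\tag{4.1}$$

and $\varphi(x,z):=0$ for $z\notin\mathbb N$. Then (C1) and (C2) hold.

Write $T:=t_Z$, $T_i:=t_{Z_i}$ and $\mu:=ET$. Let $X$ be any closed ball of positive radius with centre $0$. From $(1+y)^+\ge1+y$ and $|\langle u_k,x\rangle|\le\|x\|_1$ we obtain $f_0\ge\mu=f_0(0)$, so $v_0=\mu$.

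By a *class* we mean a residue class $c\in\{1,\dots,p+1\}$ modulo $p+1$. For $c\le p$ let $w_c$ have $c$th coordinate $p$ and all other coordinates $-1$, and let $w_{p+1}:=(-1,\dots,-1)$. Then $\|w_c\|_1\le2p$ and

$$\langle u_k,w_c\rangle=p\ \text{ if }k\equiv c,\qquad\langle u_k,w_c\rangle=-1\ \text{ otherwise}.$$

The next lemma says that one exceptional observation can spoil any fixed decision, whereas the minimizer can avoid $p$ of them.

**Lemma 4.1.** For the integrand (4.1) the following assertions hold.

(i) For all $\varepsilon,\delta>0$ and all large $n$,

$$B_n(\varepsilon)\ge\frac n2\,\min_cP\{T>n(\varepsilon+\delta),\ Z\equiv c\}.$$

(ii) Let $k_0$ be so large that $w_c/L_{k_0}\in X$ for all $c$, and put $\rho(k):=L_k/L_{\max\{k,k_0\}+1}$. There is a random integer $k^*\ge k_0$ such that

$$v_n\le\frac1n\sum_{i\le n:\ Z_i\le k^*}T_i\big(1+p\rho(Z_i)\big)+\frac{2pC}{L_{k_0}}.\tag{4.2}$$

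If $k^*>k_0$, then at least $p$ of $Z_1,\dots,Z_n$ exceed $k^*$, and at least $p+1$ are greater than or equal to $k^*$.

*Proof.* i) Let $x\in X$. Since $u_1+\dots+u_{p+1}=0$, there is a class $c$ with $\langle u_c,x\rangle\ge0$, and then $\varphi(x,k)\ge t_k$ for $k\equiv c$. For $i\le n$ consider the event

$$Z_i\equiv c,\qquad T_i>n(\varepsilon+\delta),\qquad\max_{l\ne i}T_l\le n(\varepsilon+\delta),\qquad\frac1n\sum_{l\ne i}\varphi(x,Z_l)\ge\mu-\delta .$$

These $n$ events are disjoint, and each implies $f_n(x)>\mu+\varepsilon$. The last two requirements are independent of $Z_i$. Their probability tends to $1$ uniformly in $x$, because $ET<\infty$ and $v_{n-1}\to\mu$ a.s.

ii) Let $k^*$ be the least $k\ge k_0$ for which the observations exceeding $k$ miss some class, and let $c$ be such a class. If $k^*>k_0$, the observations $Z_i\ge k^*$ meet all $p+1$ classes, while those equal to $k^*$ belong to a single class. This gives the last assertion.

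Evaluate $f_n$ at $x:=w_c/L_{k^*+1}\in X$. If $Z_i>k^*$, then $1+L_{Z_i}\langle u_{Z_i},x\rangle=1-L_{Z_i}/L_{k^*+1}\le0$. If $Z_i\le k^*$, the same expression is at most $1+p\rho(Z_i)$. Finally, $C\|x\|_1\le2pC/L_{k_0}$. □

We combine this lemma with the usual truncation arguments for heavy-tailed sums, cf. [4, 12].

**Theorem 4.1.** Consider the integrand (4.1), any ball $X$ as above and any $\varepsilon>0$.

(i) Let $r>0$, let $P\{Z=k\}$ be proportional to $k^{-r-2}$, and let $t_k=k$, $L_k=\log(k+1)$. Then

$$B_n(\varepsilon)\asymp n^{-r},\qquad A_n(\varepsilon)=O\big(n^{-(p+1)r}\big).$$

(ii) Let $0<\beta<1$, let $P\{Z=k\}$ be proportional to $e^{-k^2}$, and let $t_k=k^{2/\beta}$, $L_k=k!$. Then

$$\lim_{n\to\infty}\frac{-\log B_n(\varepsilon)}{n^\beta}=\varepsilon^\beta,\qquad\liminf_{n\to\infty}\frac{-\log A_n(\varepsilon)}{n^\beta}=\kappa_p(\beta)\,\varepsilon^\beta .$$

*Proof.* In both cases $C<\infty$.

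i) For each class, $P\{T>t,\ Z\equiv c\}\asymp t^{-r-1}$. Lemma 4.1 (i) therefore gives the lower bound for $B_n(\varepsilon)$.

Put $Y_i:=T_i(1+p\rho(Z_i))$, so that $T_i\le Y_i\le(p+1)T_i$. By dominated convergence we can fix a large $k_0$ with $EY_1+2pC/L_{k_0}\le\mu+\varepsilon/2$. For $\theta>0$ consider the event

$$H_n:=\Big\{\frac1n\sum_{i=1}^nY_i\chi_{\{T_i\le\theta n\}}>EY_1+\frac\varepsilon2\Big\}.$$

Let $\alpha:=\min\{1,r/2\}$. The summands lie in $[0,b]$ with $b:=(p+1)\theta n$, and their second moments add up to at most $V:=nb^{1-\alpha}EY_1^{1+\alpha}<\infty$. With $y:=n\varepsilon/2$, Bennett's inequality yields

$$P(H_n)\le\Big(\frac{eV}{by}\Big)^{y/b}=O\big(n^{-\alpha\varepsilon/(2(p+1)\theta)}\big).$$

Fix $\theta$ so small that this is $O(n^{-(p+1)r})$, and let $n\ge k_0/\theta$.

If at most $p$ of the $T_i$ exceed $\theta n$, then $k^*\le\theta n$, and outside $H_n$ inequality (4.2) gives $v_n\le\mu+\varepsilon$. Hence

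$$A_n(\varepsilon)\le\big(nP\{T>\theta n\}\big)^{p+1}+P(H_n)=O\big(n^{-(p+1)r}\big).$$

If no $T_i$ exceeds $\theta n$, then $f_n(0)\le\mu+\varepsilon$ outside $H_n$. Hence $B_n(\varepsilon)\le nP\{T>\theta n\}+P(H_n)=O(n^{-r})$.

ii) For each class, $-\log P\{T>t,\ Z\equiv c\}\sim t^\beta$. Lemma 4.1 (i), with $\delta\downarrow0$, gives $\limsup n^{-\beta}(-\log B_n(\varepsilon))\le\varepsilon^\beta$.

Let $d\in\{0,p\}$ and $n>d$, and note that $\kappa_0(\beta)=1$. For $y_1\ge\dots\ge y_n\ge0$ we have

$$\sum_{i=1}^ny_i^\beta\ge\kappa_d(\beta)\Big(\sum_{i>d}y_i\Big)^\beta.\tag{4.3}$$

To verify this, we may assume $\sum_{i>d}y_i=1$ and $y_1=\dots=y_{d+1}$. Put $y_{n+1}:=0$. Then $(y_1,\dots,y_n)$ is a convex combination, with weights $j(y_{d+j}-y_{d+j+1})$, of the vectors consisting of $j+d$ entries $1/j$ followed by zeros. The left-hand side of (4.3) is concave and equals $(j+d)/j^\beta$ at these vectors. This proves (4.3).

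Let $R_{n,d}$ be the sum of $T_1,\dots,T_n$ without the $d$ largest terms. We claim that, for every $s>0$,

$$\liminf_{n\to\infty}n^{-\beta}\big(-\log P\{R_{n,d}>n(\mu+s)\}\big)\ge\kappa_d(\beta)s^\beta.\tag{4.4}$$

Let $0<\delta<s$, $0<\lambda<1$ and $h_n:=(\log n)^{2/\beta}$. By Hoeffding's inequality, the terms $T_i\le h_n$ add up to more than $n(\mu+\delta)$ with probability at most $\exp(-2n\delta^2/h_n^2)$. This is negligible because $\beta<1$.

Outside this event, $R_{n,d}>n(\mu+s)$ and (4.3) imply

$$\sum_iT_i^\beta\chi_{\{T_i>h_n\}}\ge\kappa_d(\beta)(n(s-\delta))^\beta .$$

Since $T^\beta=Z^2$, Markov's inequality bounds the probability of the latter event by

$$\exp\big(-\lambda\kappa_d(\beta)(n(s-\delta))^\beta\big)\,\Big(1+E\big(e^{\lambda Z^2}\chi_{\{Z>\log n\}}\big)\Big)^n .$$

The second factor tends to $1$. Letting $\lambda\uparrow1$ and $\delta\downarrow0$, we obtain (4.4).

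As $nf_n(0)=R_{n,0}$, the case $d=0$ completes the assertion on $B_n(\varepsilon)$.

For $A_n(\varepsilon)$ we use (4.2), where now $\rho\le1/(k_0+1)$. If $k^*>k_0$, the $p$ largest observations do not occur in that sum. If $k^*=k_0$, those which occur satisfy $T_i\le t_{k_0}$. Thus

$$v_n\le\Big(1+\frac p{k_0+1}\Big)\frac{R_{n,p}+p\,t_{k_0}}n+\frac{2pC}{k_0!}.$$

Given $s\in(0,\varepsilon)$, choose $k_0$ large. Then, for large $n$, the inequality $v_n>\mu+\varepsilon$ implies $R_{n,p}>n(\mu+s)$. By (4.4) with $s\uparrow\varepsilon$, the lower limit for $A_n(\varepsilon)$ is at least $\kappa_p(\beta)\varepsilon^\beta$. The opposite inequality is Theorem 3.2 (ii) with $\varepsilon'\downarrow\varepsilon$. □

In case (i), conditions (L) and (U) hold at $0$ with rate $n^{-s}$ for every $0<s<(p+1)r$; for (L) see Remark 3.1. Condition (P) fails with rate $n^{-r}$. Hence neither the exponent $1/(p+1)$ in Theorem 3.1 nor the exponent $p+1$ in Theorem 3.2 (i) can be improved.

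Case (ii) shows the same for $\kappa_p(\beta)$, for every $p$ and every $\beta<1$. The factor $\kappa_p(1)=1$ is attained by $\varphi(x,z)=|z|$ with exponentially distributed $Z$, where $A_n=B_n$.

Without convexity, epi-convergence imposes no rate on the pointwise condition, even for $p=1$.

**Example 4.1.** Let any positive sequence $\zeta_n\to0$ be given, and choose $n_1<n_2<\dots$ with $\zeta_{n_k}\le4^{-k}$. Let $Z=(T,\Theta)$ have independent components, where $P\{T=4n_k\}=2^{-k}$ and $\Theta$ is uniform on $[0,1]$. Put

$$\varphi(x,Z):=T\big(1-T\operatorname{dist}(x-\Theta,\mathbb Z)\big)^+,\qquad x\in\mathbb R.$$

This function is continuous, nonnegative and $1$-periodic, with integral $1$ over a period. Hence $f_0\equiv1$.

For a closed interval $U$ of length $\ell\in(0,1]$ we have $\min_Uf_n\le\ell^{-1}\int_Uf_n(x)\,\mathrm dx$. The right-hand side is an average of i.i.d. variables with mean $1$ and values in $[0,1/\ell]$. By Hoeffding's inequality and Remark 3.1, the probabilities in (U) and (L) decay exponentially at every $x_0$.

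On the other hand, $P\{\varphi(x,Z)>T/2\mid T\}=1/T$. Therefore, for every $x$,

$$P\{f_{n_k}(x)>2\}\ge1-\Big(1-\frac{2^{-k}}{4n_k}\Big)^{n_k}\ge\frac{2^{-k}}8 .$$

So (P) fails with rate $\zeta_n$ at every $x_0$.

## 5. PROBABILISTIC CONSTRAINTS

In [16, Section 4] the pointwise approach is also applied to probabilistic constraints. Indicators do not satisfy (C1), but Lemma 2.2 can be applied to the constraint function itself.

Let $\gamma:\mathbb R^p\times\mathbb R^m\to\mathbb R$ be convex in $x$ and measurable in $z$. A finite system of convex inequalities is covered by taking the maximum. For a level $\eta\in(0,1]$ put

$$\Gamma_n:=\big\{x\in X:\ \#\{i\le n:\gamma(x,Z_i)\le0\}\ge\eta n\big\},$$

$$k:=\lfloor(1-\eta)n\rfloor+1,\qquad q:=\inf_{x\in X}P\{\gamma(x,Z)>0\}.$$

A point of $X$ lies outside $\Gamma_n$ exactly when it violates at least $k$ sampled inequalities. The pointwise estimate therefore gives $P\{\Gamma_n=\emptyset\}\le\binom nkq^k$. Provided $(p+1)k\le n$, the exponent of $q$ can again be multiplied by $p+1$ and by no larger number.

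**Proposition 5.1.**

(i) If $(p+1)k\le n$, then $P\{\Gamma_n=\emptyset\}\ge(c_pq)^{(p+1)k}$.

(ii) For each $q\in(0,1/(p+1)]$ there is a problem with this value of $q$, and with $\gamma$ affine in $x$, such that $P\{\Gamma_n=\emptyset\}\le\big(\binom nkq^k\big)^{p+1}$ for all $n$ and $\eta$. In this problem $\Gamma_n$ is never empty if $(p+1)k>n$.

*Proof.* i) Form $k$ disjoint groups of $p+1$ observations. By Lemma 2.2 with $j=1$, the inequalities of one group have no common solution in $X$ with probability at least $(c_pq)^{p+1}$. If this happens in all $k$ groups, every point of $X$ violates at least $k$ inequalities.

ii) Let $Z$ take each of the values $1,\dots,p+1$ with probability $q$, and the value $0$ otherwise. With the vectors of Section 4, put $\gamma(x,0):=0$, $\gamma(x,c):=1+\langle u_c,x\rangle$ and $X:=\operatorname{conv}\{w_1,\dots,w_{p+1}\}$.

Every point violates at least one of the $p+1$ inequalities, and $w_c$ violates only the $c$th. Thus the least violation probability is $q$. Moreover, $\Gamma_n=\emptyset$ requires each of the values $1,\dots,p+1$ to occur at least $k$ times. This is impossible if $(p+1)k>n$. Otherwise a union bound over $p+1$ disjoint sets of $k$ indices gives the estimate. □
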